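# Decomposition into Few Shape Matrices: The Exact Approximation Threshold for Bounded Entries, and Polynomial Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

A multileaf collimator with the interleaf collision constraint realizes a non-negative integer matrix as a sum of shape matrices with positive integer coefficients. The sum of the coefficients can be minimized in polynomial time. If no entry exceeds $h$, the resulting decomposition uses at most $h$ times the minimum number of shape matrices. We prove that, unless $P=NP$, no polynomial algorithm improves this factor for any fixed $h\ge2$. In particular, minimizing the number of shape matrices is $NP$-hard for matrices with entries $0,1,2$. When $h$ is part of the input, we prove $NP$-hardness of approximation within $h^{1-\varepsilon}$, for every fixed $\varepsilon>0$, even if $h$ is at least a fixed power of the size of the matrix. The problem is therefore hard to approximate within a polynomial factor.

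On the positive side, if every entry may be changed by a relative error $\varepsilon$, a polynomial algorithm needs at most $4/\varepsilon$ times as many shape matrices as the best exact decomposition. For fixed $\varepsilon<1/2$, any factor below $\lceil1/\varepsilon\rceil-1$ is $NP$-hard to achieve.

**Keywords:** Decomposition of integer matrices, multileaf collimator sequencing, interleaf collision constraint, hardness of approximation.

# 1 Introduction

**Definition 1.1.** A binary $M\times N$ matrix $Y$ is a **shape matrix** if there are integers $1\le\ell_m\le r_m\le N+1$ such that

$$y_{mn}=1\iff \ell_m\le n<r_m$$

and

$$\ell_{m-1}\le r_m,\qquad \ell_m\le r_{m-1}\qquad(m=2,\dots,M).\tag{1}$$

Condition (1) is the **interleaf collision constraint**. As in Baatar *et al.* (2005), it also applies to closed rows, where $\ell_m=r_m$.

A **decomposition** of a non-negative integer matrix $A$ is a representation

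$$A=\sum_{i=1}^k\alpha_iY^i$$

with shape matrices $Y^i$ and positive integers $\alpha_i$. Its **decomposition time** is $DT(\alpha)=\sum_i\alpha_i$ and its **decomposition cardinality** is $DC(\alpha)=k$. We write $DT(A)$ and $DC(A)$ for the two minima. The $Y^i$ need not be distinct, which does not affect either minimum.

**Example 1.2.** Consider

$$A=\begin{pmatrix}2&0&0\\0&1&0\\0&0&2\end{pmatrix}=2\begin{pmatrix}1&0&0\\0&0&0\\0&0&1\end{pmatrix}+\begin{pmatrix}0&0&0\\0&1&0\\0&0&0\end{pmatrix}.$$

The first binary matrix is not a shape matrix, since its closed row would need both $\ell_2=r_2\le2$ and $\ell_2=r_2\ge3$. In fact $DC(A)=DT(A)=3$. A shape matrix can cover both corners only if it covers the central entry, and then its coefficient is $1$.

**Application 1.3 (Radiation therapy).** Here $A$ prescribes the intensities of a beam, and $\ell_m,r_m$ are the positions of the $m$-th pair of collimator leaves. On many machines a leaf cannot pass the opposing leaves of the neighbouring pairs, which gives (1). The beam is on for time $DT(\alpha)$. If each leaf configuration takes time $\omega$ to set up, the treatment lasts $DT(\alpha)+\omega\,DC(\alpha)$.

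The value $DT(A)$ can be computed in polynomial time (Boland *et al.* (2004), Baatar *et al.* (2005), Kalinowski (2005)). For $DC(A)$, Baatar *et al.* (2005) prove strong $NP$-hardness, solve the case of multiples of binary matrices, and propose a greedy heuristic. Bansal *et al.* (2006) prove $APX$-hardness. Both hardness results concern a single row, where (1) plays no role, and both need unbounded entries.

Much more is known if (1) is dropped. Let $h$ denote the largest entry. The cardinality problem is then polynomially solvable for fixed $h$ (Kalinowski (2009), Biedl *et al.* (2013)). In general it can be approximated within $\mathcal O(\log h)$ (Luan *et al.* (2007), Biedl *et al.* (2011)).

With (1) there is an immediate guarantee. The coefficient of a non-zero shape matrix lies between $1$ and $h$. Hence every decomposition $\alpha$ of minimum time satisfies

$$DC(\alpha)\le DT(A)\le h\,DC(A).\tag{2}$$

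We show that this guarantee, obtained by ignoring the cardinality objective altogether, is the best possible.

In Section 2 we show that shape matrices can simulate programs which move weighted tokens between bins. In Section 3 we deduce that, for every fixed $h\ge2$, achieving any constant factor below $h$ is $NP$-hard. We also obtain the exact threshold for the treatment time. In Section 4 we let $h$ grow polynomially. We prove $NP$-hardness within $h^{1-\varepsilon}$, and hence within $(MN)^c$ for an absolute constant $c>0$. In Section 5 we allow a relative error $\varepsilon$ in each entry and show that, unless $P=NP$, the best achievable factor is $\Theta(1/\varepsilon)$.

All our hard matrices have entries in $\{0,1,h\}$ and one non-zero entry per row. Without (1) they could be decomposed into two matrices, so the difficulty is due to the collision constraint alone.

# 2 Shape Matrices and Token Programs

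In this section every row $m$ of $A$ has exactly one non-zero entry. We denote it by $a_m$ and its column by $n_m$. We call $1,\dots,N+1$ **positions** and regard column $n$ as a link between the positions $n$ and $n+1$.

**Definition 2.1.** A **play** on $A$ uses finitely many tokens, each with a positive integer weight and a starting position. The rows are processed in order. In row $m$, some of the tokens on the positions $n_m$ and $n_m+1$, of total weight exactly $a_m$, are declared **active**. Each active token is placed on either of these two positions. All other tokens stay where they are.

A token is **light** if its weight is $1$, and **heavy** otherwise.

**Lemma 2.2.** *$A$ has a decomposition with coefficients $\alpha_1,\dots,\alpha_k$ if and only if there is a play on $A$ whose tokens have these weights.*

*Proof.* Condition (1) says that the closed intervals $[\ell_m,r_m]$ of consecutive rows intersect.

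Given a play, assign to a token the interval $[n_m,n_m+1]$ if it is active in row $m$, and $[p,p]$ if it is inactive at position $p$. Consecutive intervals both contain the position of the token between the two rows. So every token defines a shape matrix, and the weighted sum of these matrices is $A$.

Conversely, in a decomposition each interval $[\ell_m,r_m]$ is a single point or equals $[n_m,n_m+1]$. Introduce a token for each shape matrix and start it at $\ell_1$. Between two rows, place it at a common integer point of their intervals. Declare it active in the rows where $\ell_m<r_m$. □

Fix $h\ge2$. It is easier to work with the following model.

**Definition 2.3.** A **program** on bins $1,\dots,W$, $W\ge2$, is a finite sequence of instructions of three types.

- $\mathrm{Move}(j,j',v)$, where $|j-j'|=1$ and $v\in\{1,h\}$: tokens of total weight exactly $v$ are moved from bin $j$ to bin $j'$.
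- $\mathrm{Sieve}(j)$: bin $j$ must contain no heavy token.
- $\mathrm{Count}(j,k)$: bin $j$ must contain at least $k$ light tokens.

The program is **balanced** if, between any two adjacent bins, it moves the same total weight in both directions.

A **run** consists of a set of tokens, their initial bins, and a choice of tokens for every Move, such that all conditions hold. A run is **regular** if

- all weights are $1$ or $h$,
- every bin contains at least $h$ light tokens at all times, and
- every bin ends with as many light and as many heavy tokens as it had initially.

**Theorem 2.4.** *Let $K,K_0$ be positive integers and $Q=hK+K_0$. Let $\Pi$ be a balanced program with $k\le Q$ in all instructions $\mathrm{Count}(j,k)$. In time polynomial in $W$, $Q$ and the length of $\Pi$, one can construct a matrix $A$ with entries in $\{0,1,h\}$ and one non-zero entry per row such that:*

*(a) $DT(A)\ge Q$.*

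*(b) Every regular run of total weight $Q$ with at most $K$ heavy tokens yields a decomposition of $A$ whose coefficients are the weights of the tokens.*

*(c) If $A$ has a decomposition of cardinality $k<Q$, then $\Pi$ has a run of total weight $Q$ with at most $k$ tokens.*

There are two difficulties. A row does not prescribe the direction in which its active tokens move, and a play may start additional tokens anywhere. We let the bins drift to the right, so that every deviation from the program shifts weight to bins of smaller index. This can happen only a bounded number of times, and we repeat the program more often than that.

*Proof.* We use three kinds of blocks of rows.

A **walk** of size $v$ from $p$ to $p'$ has one row with entry $v$ for each column between the positions $p$ and $p'$, in the order of travel. A set of tokens of weight $v$ can use it to go from $p$ to $p'$.

A **ferry** on column $n$ has $Q$ rows with entry $1$ followed by $Q$ rows with entry $h$, all in column $n$. Suppose that there are at most $Q$ tokens on $n$ and $n+1$, that their weights are $1$ or $h$, and that at least $h$ of them are light. Then they can be redistributed arbitrarily between the two positions. Indeed, each token that has to move uses one row, and the spare rows are covered by light tokens that stay in place. A **light ferry** consists of the first $Q$ rows only, and allows the light tokens to be redistributed.

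A **comb** at $p$ with sizes $v_1,\dots,v_k$ has three parts:

- for $i=1,\dots,k$, a walk of size $v_i$ from $p$ to $p-2i$;
- $k$ consecutive rows, of which the $i$-th has entry $v_i$ in column $p-2i$;
- the $k$ walks back to $p$.

Disjoint sets of tokens at $p$ with weights $v_1,\dots,v_k$ can play the comb and return to $p$. Conversely, in every play the active sets of the $k$ middle rows are pairwise disjoint, because no two of their columns share a position.

**Construction.** Let $D=2Q+2$. At **offset** $c$, we place **walls** $0,\dots,W$ on the columns $c_j=c+jD$. A position is to the left of a wall on column $n$ if it is at most $n$. At any time, bin $j$ consists of the positions between walls $j-1$ and $j$. At offset $c$ these are $c_{j-1}+1,\dots,c_j$, and position $c_j$ is the **home** of bin $j$. Walls serve only for bookkeeping and are not part of the matrix.

An instruction is translated by the following steps, which change the offset from $c$ to $c+D$. Steps 1–3 are carried out for $j=W,W-1,\dots,1$ in turn, and are followed by Steps 4 and 5.

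1. If the instruction is $\mathrm{Move}(j+1,j,v)$, append a row with entry $v$ in column $c_j+D-1$.
2. Relocate wall $j$ from $c_j$ to $c_j+D$.
3. Append ferries on the columns $c_j,\dots,c_j+D-1$. If the instruction is $\mathrm{Sieve}(j)$, the first of them is a light ferry.
4. Relocate wall $0$ to $c_0+D$.
5. If the instruction is $\mathrm{Move}(j,j+1,v)$ for some $j$, append a walk of size $v$ from $c_j+D$ to $c_j+2D$. If it is $\mathrm{Count}(j,k)$, append a comb at $c_j+D$ with $k$ sizes equal to $1$.

The only row whose column carries a wall at the time the row is processed is the first row of the walk for $\mathrm{Move}(j,j+1,v)$. It lies on wall $j$.

A **stage** with offset $c$ has four parts.

(i) $K$ rows with entry $h$ and $K_0$ rows with entry $1$, all in column $c$.

(ii) Ferries on the columns $c+1,\dots,c+WD-1$.

(iii) The translation of $WQ+1$ consecutive repetitions of $\Pi$, starting at offset $c$. Let $c'$ be the final offset and put $c''=c'+WD$.

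(iv) Ferries on the columns $c'+D,\dots,c''-1$, followed by a comb at $c''$ with $K$ sizes $h$ and $K_0$ sizes $1$.

The stage uses only the columns $c,\dots,c''-1$, and it uses column $c$ only in part (i). The matrix $A$ consists of $Q$ stages. The first has offset $1$, and each later one has as its offset the value $c''$ of the previous stage. The size of $A$ is polynomial as claimed.

**(a)** The comb in part (iv) requires disjoint sets of tokens of total weight $Q$.

**(b)** Partition the tokens into $K$ sets of weight $h$ and $K_0$ single light tokens. We show that they can play a stage, starting at position $c$ and ending at $c''$.

In part (i) they cross column $c$. In part (ii) each token rides the ferries to the home of its initial bin. The light tokens of bin $W$ are available on all these ferries.

In part (iii), all tokens are at their homes between two instructions. In Step 3 the tokens of bin $j$ ride from $c_j$ to $c_j+D$, with one exception. For $\mathrm{Move}(j+1,j,v)$, the tokens to be moved stay at $c_{j+1}=c_j+D$. There they cover the row of Step 1, and this position is the new home of bin $j$.

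By regularity, every group of riders contains at least $h$ light tokens. On a light ferry all riders are light. The walk or comb of Step 5 is played by the tokens that the run moves or counts. Regularity also allows the run to be repeated.

In part (iv) the tokens of bin $1$ ride to $c''$, and the others join them on the way. The sets of the partition then play the comb. Lemma 2.2 gives the decomposition.

**(c)** Consider a play with $k<Q$ tokens. Choose a stage such that no token starts in its interval $(c,c'']$ of positions. Earlier stages use only columns smaller than $c$, so this interval is still empty when the stage begins.

Let $Z$ be the set of tokens in $(c,c'']$ after part (i). Its weight is at most $Q$, and only tokens of $Z$ can be active in the rest of the stage. The final comb shows that $Z$ has weight exactly $Q$ and that every token of $Z$ is active in that comb.

Throughout part (iii), $Z$ lies between walls $0$ and $W$. This is true at the beginning, no row lies on either wall, and the walls move only to the right. Hence no token of $Z$ gets beyond wall $W$. A token that fell to the left of wall $0$ would remain to its left, and could not be active in part (iv).

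For $1\le j<W$ let $\Psi_j$ be the weight of the tokens of $Z$ to the left of wall $j$. It changes only when this wall is relocated or when a row lies on it.

- A relocation cannot decrease $\Psi_j$.
- A relocation which follows a row of Step 1 passes over the active tokens of that row, and so increases $\Psi_j$ by at least $v$.
- A row with entry $v$ on wall $j$ decreases $\Psi_j$ by at most $v$.

Therefore the change during one instruction satisfies

$$\Delta\Psi_j\ \ge\ \begin{cases}v&\text{for }\mathrm{Move}(j+1,j,v),\\-v&\text{for }\mathrm{Move}(j,j+1,v),\\0&\text{otherwise.}\end{cases}\tag{3}$$

Since $\Pi$ is balanced, the right-hand sides add up to $0$ over one repetition. The integer $\sum_j\Psi_j$ lies between $0$ and $WQ$. Thus in one of the $WQ+1$ repetitions equality holds in (3) for all walls and all instructions.

In this repetition, relocations pass over no tokens other than the active tokens of Step 1. Moreover, a row on a wall takes all its active tokens from left to right. So the tokens of $Z$ change bins exactly as the Move instructions require.

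For $\mathrm{Count}(j,k)$, the comb lies inside bin $j$ and exhibits $k$ different light tokens. For $\mathrm{Sieve}(j)$, a token of bin $j$ is at a position at most $c_j$ before the instruction, and at a position greater than $c_{j-1}+D=c_j$ afterwards. It therefore crosses column $c_j$. During this instruction only the light ferry uses that column, so the token is light. Hence the repetition is a run of $\Pi$ with token set $Z$. □

# 3 Exact Approximation Threshold for Bounded Entries

We now write a program in which a small stock of light tokens encodes a solution of a covering problem. Heavy tokens can travel from the first bin to the last only if that solution is good.

The covering problem is a capacitated form of the minimum monotone satisfying assignment problem (see Dinur and Safra (2004)). The capacities will be needed in Section 4.

**Definition 3.1.** A **track system** consists of tracks $1,\dots,T$, an integer budget $t$ with $1\le t\le T$, and a non-empty list of tests. A **test** $\Gamma$ is a non-empty set of **stars** $(u,O)$, where $u$ is a track and $O$ is a non-empty set of tracks smaller than $u$. For $y\in\mathbb Z_{\ge0}^T$ let

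$$\operatorname{cap}_\Gamma(y)=\sum_{(u,O)\in\Gamma}\min\Big\{y_u,\ \sum_{o\in O}y_o\Big\}.$$

The system is **solvable** if there is a set $X$ of $t$ tracks such that every test has a star $(u,O)$ with $u\in X$ and $O\cap X\ne\emptyset$.

For $0<\delta\le1$, the system is **$(h,\delta)$-blocked** if for every $y\in\mathbb Z_{\ge0}^T$ with $\sum_iy_i\le ht$ there is a test $\Gamma$ with $\operatorname{cap}_\Gamma(y)\le(1-\delta)h$.

**Proposition 3.2.** *Given a track system and integers $h\ge2$, $\kappa\ge1$, one can construct, in time polynomial in $h$, $\kappa$ and the size of the system, a matrix $A$ with entries in $\{0,1,h\}$ and one non-zero entry per row such that:*

*(a) If the system is solvable, then $A$ has a decomposition $\alpha$ with $DT(\alpha)=DT(A)$ and $DC(\alpha)\le(1+1/\kappa)\,DT(A)/h$.*

*(b) If the system is $(h,\delta)$-blocked, then $DC(A)\ge\delta\,DT(A)$.*

*Proof.* Number the bins $0,1,\dots,T+1$. Bin $0$ is the **source**, bin $T+1$ is the **sink**, and the other bins are the tracks. Put

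$$b=\max_\Gamma\sum_{(u,O)\in\Gamma}|O|,\qquad F=(b+1)h,$$

$$K_0=F+(T+1)h+th,\qquad K=\kappa K_0,\qquad Q=hK+K_0.$$

We use two abbreviations.

- $\mathrm{Ship}(i,j)$, for $i<j$: for $l=i,\dots,j-1$ execute $\mathrm{Move}(l,l+1,h)$, followed by $\mathrm{Sieve}(l)$ if $l\ge1$.
- $\mathrm{Return}(j,v)$: for $l=j,\dots,1$ execute $\mathrm{Move}(l,l-1,v)$.

The program $\Pi$ has one **phase** for each test $\Gamma$, defined as follows.

```
(1.) For j = 1,...,T+1: Sieve(j), Count(j,h)
(2.) Repeat the following round K times
        For each star (u,O) of the test
           For each o in O: Ship(0,o), Count(o,2h), Ship(o,u)
           Repeat (|O|-1)h times: Return(u,1)
           Count(u,2h), Ship(u,T+1)
        Repeat (|Γ|-1)h times: Return(T+1,1)
(3.) Sieve(0), Count(0,F)
(4.) Repeat K times: Return(T+1,h)
```

The net effect of a star is to move weight $h$ from the source to the sink. The same is true of a whole round. Step (4.) reverses the $K$ rounds, so every phase restores the weights of all bins and $\Pi$ is balanced. Let $A$ be the matrix of Theorem 2.4.

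Given a set $X$ of $t$ tracks, distribute the weight $Q$ as follows. Each track in $X$ gets $2h$ light tokens. Every other track and the sink get $h$ light tokens. The source gets $F$ light tokens and further weight $hK$.

If this further weight also consists of light tokens, then all conditions of $\Pi$ hold and the run is regular. Theorem 2.4(a) and (b) give $DT(A)=Q$.

**(a)** Let $X$ solve the system, and let the further weight consist of $K$ tokens of weight $h$. For each test choose a star $(u,O)$ and a track $o\in O$ with $u,o\in X$. In every round send one heavy token through this $o$ and this $u$ to the sink. For all other shipments use $h$ light tokens.

A track never has fewer light tokens than it had initially. When the heavy token is present at one of the instructions $\mathrm{Count}(o,2h)$ or $\mathrm{Count}(u,2h)$, the track belongs to $X$ and has $2h$ light tokens of its own. At all other such instructions the shipment supplies $h$ additional light tokens. The heavy token has left a track whenever that track is sieved.

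The source always keeps at least $F-bh=h$ light tokens, and it has $F$ of them again at the end of each round. After $K$ rounds all heavy tokens are in the sink, so Step (3.) holds. Step (4.) takes them back.

This run is regular. It yields a decomposition of time $Q$ and cardinality

$$K+K_0=(1+1/\kappa)K\le(1+1/\kappa)Q/h.$$

**(b)** If $DC(A)\ge Q$ there is nothing to prove. Otherwise Theorem 2.4(c) gives a run of total weight $Q$ with at most $DC(A)$ tokens.

By Step (1.), the initial weight of the sink is at least $h$, and that of track $i$ is $h+y_i$ for some integer $y_i\ge0$. By Step (3.), the initial weight of the source is at least $hK+F$. Hence $\sum_iy_i\le th$. Choose a test $\Gamma$ with $\operatorname{cap}_\Gamma(y)\le(1-\delta)h$ and consider its phase.

After Step (1.) all heavy tokens are in the source. During Step (2.) only light tokens move to the left. Suppose that, when a star $(u,O)$ begins, all tracks have their initial weights and contain no heavy token. This holds for the first star of the phase.

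At $\mathrm{Count}(o,2h)$, track $o$ has weight $2h+y_o$. Its heavy tokens therefore weigh at most $y_o$. The tracks strictly between $o$ and $u$ contain no heavy token, because each of them is sieved after every shipment that leaves it. Thus $\mathrm{Ship}(o,u)$ brings heavy weight at most $y_o$ into $u$.

At $\mathrm{Count}(u,2h)$, the heavy weight in $u$ is consequently at most $\sum_{o\in O}y_o$. It is also at most $y_u$, since $u$ has weight $2h+y_u$. So $\mathrm{Ship}(u,T+1)$ brings heavy weight at most $\min\{y_u,\sum_{o\in O}y_o\}$ into the sink. Afterwards all tracks again have their initial weights and contain no heavy token.

By induction, the heavy weight in the sink after $K$ rounds is at most $K\operatorname{cap}_\Gamma(y)$. By Step (3.), there is no heavy token anywhere else. The number of light tokens is therefore at least

$$Q-(1-\delta)hK\ge\delta Q.\qquad\square$$

We use the following known result (Bellare *et al.* (1993); see also Dinur *et al.* (2005)). For every constant $g$, the following problem is $NP$-hard.

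**Gap Hitting Set**

Input: A family of non-empty subsets of $\{1,\dots,n\}$ and a positive integer $k\le n$.

Output: YES if some $k$ elements meet all sets; NO if no set of at most $gk$ elements does.

**Theorem 3.3.** *Fix an integer $h\ge2$ and $0<\varepsilon<1$. For matrices with entries in $\{0,1,h\}$ and one non-zero entry per row, it is $NP$-hard to distinguish between the following cases.*

*YES: $A$ has a decomposition $\alpha$ with $DT(\alpha)=DT(A)$ and $DC(\alpha)\le(1+\varepsilon)\,DT(A)/h$.*

*NO: $DC(A)=DT(A)$.*

*Proof.* Take an instance of Gap Hitting Set with $g=h$. Introduce tracks $e$ and $n+e$ for every element $e$, and let $t=2k$. For each set $S$ of the family introduce the test $\{(n+e,\{e\}):e\in S\}$.

A hitting set of size $k$ makes the system solvable. Now consider a NO instance, and let $\sum_iy_i\le2hk$. At most $hk$ elements satisfy $\min\{y_e,y_{n+e}\}\ge1$. These elements miss some set, and the test of that set has capacity $0$. So the system is $(h,1)$-blocked.

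Apply Proposition 3.2 with $\kappa=\lceil1/\varepsilon\rceil$, and recall from (2) that $DC(A)\le DT(A)$. □

**Corollary 3.4.** *Fix an integer $h\ge2$ and $\omega>0$, and consider matrices with entries at most $h$. A decomposition of minimum time approximates*

1. *the minimum cardinality within the factor $h$,*
2. *the minimum cardinality among decompositions of minimum time within the factor $h$,*
3. *the minimum of $DT(\alpha)+\omega\,DC(\alpha)$ within the factor $h(1+\omega)/(h+\omega)$.*

*In each case it is $NP$-hard to achieve any smaller constant factor.*

*Proof.* The first two upper bounds are (2). For the third, a decomposition of minimum time has value at most $(1+\omega)DT(A)$, and every decomposition has value at least $(1+\omega/h)DT(A)$.

In the NO case of Theorem 3.3, the three optima are $DT(A)$, $DT(A)$ and $(1+\omega)DT(A)$. In the YES case, the first two are at most $(1+\varepsilon)DT(A)/h$ and the third is at most $(1+\omega(1+\varepsilon)/h)DT(A)$. Choose $\varepsilon$ sufficiently small. □

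# 4 Approximation within a Polynomial Factor is NP-hard

Hitting set can be approximated within a logarithmic factor, so it cannot provide blocked systems for large $h$. We construct them directly from satisfiability, with size polynomial in $h$. The PCP theorem is not used in this section.

The tracks record fingerprints of the prefixes of a truth assignment. Since $y$ is integral, it supports only about $h$ fingerprints per key on average. A random key separates any set of prefixes of comparable size. This allows us to extend a short list of prefixes one variable at a time.

Fingerprinting is classical (see Karp and Rabin (1987)). Marx (2013) uses hash functions that are injective on small sets to create gaps for monotone circuits. Tables indexed by evaluation points and values of a polynomial also occur in polynomial-factor hardness proofs for lattice problems, see Hair and Sahai (2026). There the tables satisfy linear moment conditions over a finite field. Our tests can only enforce approximate agreement of non-negative weights.

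In this section $n$ and $m$ denote numbers of variables and clauses.

**Proposition 4.1.** *Let $\varphi$ be a formula in conjunctive normal form with $n\ge2$ variables and $m\ge1$ clauses, let $h\ge2$, and put*

$$\delta=\frac1{60nm(3n+1)}.$$

*In time polynomial in $n$, $m$ and $h$ one can construct a track system which is solvable if $\varphi$ is satisfiable and $(h,\delta)$-blocked otherwise.*

*Proof.* Put

$$\gamma=\frac1{2nm},\qquad\eta=\frac1{60nm}=(3n+1)\delta,\qquad s=\frac{2h}\gamma,$$

and choose a prime $q$ with $2s^2n/\eta\le q\le4s^2n/\eta$.

A **key** is a pair $\rho=(r,C)$, where $r\in\mathbb F_q$ and $C$ is a clause. Let $\mathcal R$ be the set of keys. The fingerprint of a prefix $x\in\{0,1\}^i$ is

$$f_\rho(x)=\Big(\sum_{j=1}^ix_jr^j,\ \chi_C(x)\Big)\in\mathbb F_q\times\{0,1\},$$

where $\chi_C(x)=1$ if and only if $x$ makes a literal of $C$ true.

Let $g_i^\rho(z,b)$ be obtained from $z\in\mathbb F_q\times\{0,1\}$ by adding $br^i$ to the first component, and by setting the second component to $1$ if $x_i=b$ satisfies $C$. Then $f_\rho(xb)=g_i^\rho(f_\rho(x),b)$ for $x\in\{0,1\}^{i-1}$. The admissible fingerprints are

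$$\Sigma_0=\{(0,0)\},\qquad\Sigma_i=\mathbb F_q\times\{0,1\}\quad(0<i<n),\qquad\Sigma_n=\mathbb F_q\times\{1\}.$$

**Construction.** The tracks are divided into groups, with one track for each **label** of a group. For every $(\rho,\sigma)\in\mathcal R^2$ there are the following groups.

- $P_i^{\rho\sigma}$, for $0\le i\le n$, with label set $\Sigma_i^2$.
- $V_i^{\rho\sigma}$, for $1\le i\le n$, with label set $\Sigma_i$. Here $\sigma$ only indexes copies.
- $E_i^{\rho\sigma}$, for $1\le i\le n$. Its labels are the triples $(z,z',b)\in\Sigma_{i-1}^2\times\{0,1\}$ for which $g_i^\rho(z,b)$ and $g_i^\sigma(z',b)$ lie in $\Sigma_i$.

All groups are non-empty. The tracks of the groups $E_i^{\rho\sigma}$ get the smallest numbers. The budget is the number of groups, $t=(3n+1)|\mathcal R|^2$.

A map $\pi$ from the labels of a group $G$ to those of a group $G'$ defines a test, whose stars are $(u,\pi^{-1}(u))$ for $u$ in the image of $\pi$. For each $G=E_i^{\rho\sigma}$ we include the tests of the following maps.

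| Target group $G'$ | Image of $(z,z',b)$ |
|---|---|
| $P_{i-1}^{\rho\sigma}$ | $(z,z')$ |
| $P_i^{\rho\sigma}$ | $(g_i^\rho(z,b),\,g_i^\sigma(z',b))$ |
| $V_i^{\rho\tau}$, for each $\tau\in\mathcal R$ | $g_i^\rho(z,b)$ |
| $V_i^{\sigma\tau}$, for each $\tau\in\mathcal R$ | $g_i^\sigma(z',b)$ |

Suppose that $x$ satisfies $\varphi$, and let $x^i$ be its prefix of length $i$. Choose the label $(f_\rho(x^i),f_\sigma(x^i))$ in $P_i^{\rho\sigma}$, the label $f_\rho(x^i)$ in $V_i^{\rho\sigma}$, and the label $(f_\rho(x^{i-1}),f_\sigma(x^{i-1}),x_i)$ in $E_i^{\rho\sigma}$. These $t$ tracks solve the system.

Now let $\varphi$ be unsatisfiable. Assume, for a contradiction, that an integer vector $y\ge0$ of sum at most $ht$ gives every test a capacity greater than $(1-\delta)h$.

**1. The weights are nearly consistent.** Let $\mu_G$ be the restriction of $y/h$ to the group $G$. We regard it as a measure, which vanishes outside the label set. Write $\|\cdot\|$ for the $\ell_1$-norm.

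Every group occurs in a test, so

$$e(G):=\|\mu_G\|-(1-\delta)\ge0,\qquad\sum_Ge(G)\le\delta t=\eta|\mathcal R|^2.$$

For the test $\Gamma$ of a map $\pi$ from $G$ to $G'$, the image measure $\pi\mu_G$ satisfies

$$\|\pi\mu_G-\mu_{G'}\|=\|\mu_G\|+\|\mu_{G'}\|-\frac2h\operatorname{cap}_\Gamma(y)\le e(G)+e(G').\tag{4}$$

Fix $\tau$ such that $\sum_{i,\rho}e(V_i^{\rho\tau})\le\eta|\mathcal R|$. Write $p_i^{\rho\sigma}$ and $v_i^\rho$ for the measures of $P_i^{\rho\sigma}$ and $V_i^{\rho\tau}$. From now on $\rho$ and $\sigma$ are independent uniform keys. For every $i$, each of $e(P_i^{\rho\sigma})$, $e(E_i^{\rho\sigma})$ and $e(V_i^{\rho\tau})$ has expectation at most $\eta$.

For a given $i\ge1$, let $d_1$ be the distance between the first marginal of $p_i^{\rho\sigma}$ and $v_i^\rho$. Let $d_2$ be the distance between the second marginal and $v_i^\sigma$. Compare both with the corresponding image of the measure of $E_i^{\rho\sigma}$. Taking images does not increase distances, so (4) gives

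$$\mathbb E\,d_1\le4\eta,\qquad\mathbb E\,d_2\le4\eta.\tag{5}$$

**2. Extending prefixes loses little weight.** For $S\subseteq\{0,1\}^i$ define

$$w_i(S)=\mathbb E\ p_i^{\rho\sigma}\big(\{(f_\rho(x),f_\sigma(x)):x\in S\}\big).$$

This set function is subadditive. Let $S\subseteq\{0,1\}^{i-1}$. If a label of $E_i^{\rho\sigma}$ is mapped to the fingerprints of some $x\in S$ in $P_{i-1}^{\rho\sigma}$, then it is mapped to those of $x0$ or $x1$ in $P_i^{\rho\sigma}$. Two applications of (4) yield

$$w_i(S\times\{0,1\})\ge w_{i-1}(S)-4\eta.\tag{6}$$

**3. Rarely supported prefixes carry little weight.** Let $i\ge1$ and $U\subseteq\{0,1\}^i$ with $|U|\le2s$. Call a key **good** if its fingerprint map is injective on $U$. Two different prefixes give polynomials which agree in at most $n$ points. So a key fails to be good with probability at most $2s^2n/q\le\eta$. For $x\in U$ put

$$\theta(x)=\Pr_\sigma\big[\sigma\text{ is good and }v_i^\sigma(f_\sigma(x))>0\big].$$

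Since $y$ is integral, $v_i^\sigma$ is positive on at most $h\|v_i^\sigma\|$ labels. Hence

$$\sum_{x\in U}\theta(x)\le h(1+\eta)\le2h.\tag{7}$$

**Claim:** If $0\le\lambda\le1$, $S\subseteq U$ and $\theta(x)\le\lambda$ for all $x\in S$, then $w_i(S)\le\lambda+12\eta$.

We have $\|p_i^{\rho\sigma}\|\le1+e(P_i^{\rho\sigma})$. Thus the pairs in which some key is not good contribute at most $2\eta+\eta$ to $w_i(S)$.

For good $\rho$ and $\sigma$ let $S_\sigma=\{x\in S:v_i^\sigma(f_\sigma(x))>0\}$. Under $p_i^{\rho\sigma}$, the fingerprint pairs of $S\setminus S_\sigma$ have measure at most $d_2$, because $v_i^\sigma$ vanishes on their second components. Those of $S_\sigma$ have measure at most

$$d_1+\sum_{x\in S_\sigma}v_i^\rho(f_\rho(x)).$$

Fix a good $\rho$ and take the expectation of the last sum over $\sigma$, counting it as zero when $\sigma$ is not good. Since $f_\rho$ is injective on $S$, the result is

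$$\sum_{x\in S}\theta(x)\,v_i^\rho(f_\rho(x))\le\lambda\|v_i^\rho\|.$$

With (5) we obtain $w_i(S)\le3\eta+8\eta+\lambda(1+\eta)$, which proves the claim.

**4. A short list of prefixes keeps almost all the weight.** Let $S_0$ consist of the empty prefix, so that $w_0(S_0)\ge1-\delta$. Given $S_{i-1}$ with at most $s$ elements, apply part 3 to $U=S_{i-1}\times\{0,1\}$ and put

$$S_i=\{x\in U:\theta(x)>\gamma\}.$$

By (7), $|S_i|\le2h/\gamma=s$. By (6), subadditivity, and the claim applied to $U\setminus S_i$,

$$w_i(S_i)\ge w_{i-1}(S_{i-1})-\gamma-16\eta.$$

Therefore $w_n(S_n)\ge1-\delta-n\gamma-16n\eta$.

Every $x\in S_n$ violates some clause. For all keys $\sigma$ with this clause, $f_\sigma(x)\notin\Sigma_n$. Hence $\theta(x)\le1-1/m$, and the claim gives $w_n(S_n)\le1-1/m+12\eta$. Combining the two bounds,

$$\frac1m\le n\gamma+\delta+16n\eta+12\eta\le\frac1{2m}+29n\eta=\frac{59}{60m},$$

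a contradiction. □

**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property. For every fixed $0<\varepsilon<1$, it is $NP$-hard to approximate $DC(A)$ within the factor $h^{1-\varepsilon}$ for $M\times N$ matrices with entries in $\{0,1,h\}$, one non-zero entry per row, and*

$$(MN)^{2c}\le h\le M.$$

*In particular, it is $NP$-hard to approximate $DC(A)$ within $(MN)^c$, even if the entries are given in unary.*

*Proof.* Given $\varphi$, take $\delta$ from Proposition 4.1 and let $h=(3/\delta)^{\lceil1/\varepsilon\rceil}$. This integer is polynomial in the size of $\varphi$. Apply Proposition 4.1, and then Proposition 3.2 with $\kappa=1$.

If $\varphi$ is satisfiable, then $DC(A)\le2\,DT(A)/h$. Otherwise $DC(A)\ge\delta\,DT(A)$. The quotient of these bounds is $\delta h/2>h^{1-\varepsilon}$.

Since $h\ge\max\{n,m,2\}$, we have $MN\le h^C$ for a constant $C$ which does not depend on $\varepsilon$. Also $h\le Q\le M$. Put $c=1/(2C)$. The last statement is the case $\varepsilon=1/2$. □

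# 5 Polynomial Algorithm for Decomposition with Tolerance

The preceding reductions require $A$ to be realized exactly. We now allow a small relative error. Deviations from the prescribed matrix have been used to reduce the decomposition time by Kiesel and Kalinowski (2009), and to cope with restricted sets of shapes by Engelbeen *et al.* (2009). We use them to obtain a guarantee on the cardinality which depends on neither $h$ nor the size of $A$. Coefficients that are powers of two also appear in Xia and Verhey (1998) and Luan *et al.* (2007).

**Definition 5.1.** For $0<\varepsilon\le1$, an **$\varepsilon$-decomposition** of $A$ is a decomposition of an integer matrix $A'$ with $|a'_{mn}-a_{mn}|\le\varepsilon a_{mn}$ for all $m,n$.

We use a cumulative form of Theorem 3.2 of Baatar *et al.* (2005). Let $\mathcal C$ be the cone of triples $(L,R,z)$, with real $M\times N$ matrices $L,R$ and a real number $z$, defined by

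$$\begin{aligned}&0\le R_{mn}\le L_{m'n}\le z&&(|m-m'|\le1),\\&L_{mn}\le L_{m,n+1},\quad R_{mn}\le R_{m,n+1}&&(n<N).\end{aligned}\tag{8}$$

A shape matrix $Y$ gives a point $(L,R,1)\in\mathcal C$ with $Y=L-R$. Here $L_{mn}$ and $R_{mn}$ are the indicators of $\ell_m\le n$ and $r_m\le n$.

Conversely, let $(L,R,z)\in\mathcal C$ be integral. For each level $k=1,\dots,z$ put

$$\ell_m=\min\{n:L_{mn}\ge k\},\qquad r_m=\min\{n:R_{mn}\ge k\},\tag{9}$$

where the minimum of the empty set is $N+1$. By (8) this defines $z$ shape matrices, and their sum is $L-R$. They change at no more than $2MN$ levels, so they can be listed with their multiplicities in polynomial time.

**Algorithm 5.2 (Decomposition with Tolerance).**

**Input:** Matrix $A$ with largest entry $h$, rational $\varepsilon\in(0,1]$, integer time budget $B\ge DT(A)$

**Output:** An $\varepsilon$-decomposition of $A$

*(1.)* Let $J$ be the largest integer with $2^{J+1}-2\le\varepsilon h$.

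*(2.)* Solve the linear program

$$\begin{aligned}\min\quad&\sum_{j=0}^Jz_j\\\text{s.t.}\quad&\sum_{j=0}^J2^j(L^j-R^j)=A,\qquad\sum_{j=0}^J2^jz_j\le B,\\&L^j_{mn}=R^j_{mn}\quad\text{whenever }\varepsilon a_{mn}<2^{j+1}-2,\\&(L^j,R^j,z_j)\in\mathcal C\quad(j=0,\dots,J).\end{aligned}$$

*(3.)* Round all variables down.

*(4.)* For each $j$, output the shape matrices (9) of the rounded triple with coefficient $2^j$, merging equal matrices.

**Theorem 5.3.** *(a) Algorithm 5.2 finds in polynomial time an $\varepsilon$-decomposition $\alpha$ with $DT(\alpha)\le B$ and*

$$DC(\alpha)\le\frac4\varepsilon\,DC(\alpha^*)$$

*for every exact decomposition $\alpha^*$ of $A$ with $DT(\alpha^*)\le B$. In particular, $B=\sum_{m,n}a_{mn}$ gives $DC(\alpha)\le(4/\varepsilon)DC(A)$.*

*(b) Fix $0<\varepsilon<1/2$ and $\beta<\lceil1/\varepsilon\rceil-1$. Unless $P=NP$, no polynomial algorithm finds for every $A$ an $\varepsilon$-decomposition of cardinality at most $\beta\,DC(A)$.*

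*Proof.* (a) We may assume that $\alpha^*$ uses no zero matrix, so that all $\alpha_i^*\le h$. Assign its $i$-th shape matrix to the largest $j$ with $2^{j+1}-2\le\varepsilon\alpha_i^*$. Then $0\le j\le J$ and $\alpha_i^*/2^j<4/\varepsilon$.

Let $(L^j,R^j,z_j)$ be the sum of the triples of the shape matrices assigned to $j$, each multiplied by $\alpha_i^*/2^j$. A shape matrix with coefficient $\alpha_i^*$ covers only entries $a_{mn}\ge\alpha_i^*$. Hence these triples are feasible for the linear program, and its optimum is at most $(4/\varepsilon)DC(\alpha^*)$.

Every inequality in (8) compares two variables, or a variable and $0$. Rounding down therefore preserves (8). The output has cardinality at most $\sum_jz_j$ and time at most $\sum_j2^jz_j\le B$.

It remains to bound the error. Fix an entry, and let $k$ be the largest integer with $2^{k+1}-2\le\varepsilon a_{mn}$. For $j>k$, the difference $L^j_{mn}-R^j_{mn}$ is zero before and after rounding. For $j\le k$ it changes by less than $1$. Thus

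$$|a'_{mn}-a_{mn}|<\sum_{j=0}^k2^j=2^{k+1}-1.$$

The left-hand side is an integer, so it is at most $2^{k+1}-2\le\varepsilon a_{mn}$.

(b) Let $h=\lceil1/\varepsilon\rceil-1$. Then $h\ge2$ and $\varepsilon h<1$. For a matrix with entries at most $h$, every $\varepsilon$-decomposition is therefore exact. The statement follows from Corollary 3.4. □
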